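# The Price of Guessing the Context in Counterfactual Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual data augmentation must infer the unobserved context of an input before changing it. Mouli, Zhou and Ribeiro showed that committing to the most likely context can break counterfactual invariance. We determine the cost of committing to any fixed list of $k$ contexts per input. For classifiers with error $\eta$ on the augmented data, the best possible guarantee on out-of-distribution error has order $\eta^{1/3}$ with one guess, $(\eta/\log(1/\eta))^{1/2}$ with two, and $\eta^{1-1/k}$ with any fixed $k\ge3$. These rates do not depend on the number of contexts or inputs, and an explicit machine attains them. We also show that, on finite input spaces, two guesses control the average invariance violation of every representation up to a universal constant, while one guess cannot.

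## 1 Introduction

Classifiers that rely on spurious features can fail on out-of-distribution (OOD) data. Veitch et al. (2021) and Mouli and Ribeiro (2022) formalize the remedy as *counterfactual invariance*: the prediction should be the same had the spurious context been different. Counterfactual data augmentation (CDA) pursues this goal by adding rewritten versions of each training example (Lu et al., 2020; Kaushik et al., 2020).

Earlier analyses of CDA treat edits that are incomplete (Joshi and He, 2022), or approximate edits of a context observed in training (Feder et al., 2023). When the context is unobserved, the annotator must first infer it. Mouli et al. (2022) isolated this step. They showed that a *context-guessing machine*, which commits to the maximum a posteriori (MAP) context, can impose strictly less than counterfactual invariance. They concluded that CDA should sample the posterior or include all likely contexts. Their result leaves open whether the fault lies with the MAP rule or with guessing itself, how many contexts are needed, and what happens when the augmented data are fitted only approximately.

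In this work, we answer these questions. Theorem 1 gives matching upper and lower bounds on the OOD guarantee of the best machine with $k$ guesses. One suitably chosen guess already yields robust classifiers, however many contexts are likely. On the other hand, $\Theta(\log(1/\eta))$ guesses are necessary and sufficient to match fresh posterior sampling within a constant factor. Theorem 2 shows that for invariance on average over the training contexts, the corresponding number is two.

Our machine mixes posterior samples with guesses shared by all inputs. The mixture resembles defensive importance sampling (Hesterberg, 1995), and freezing random choices per input resembles the hashing of Cotter et al. (2019). Keeping $k$ random edges per vertex of a graph was studied by Holm et al. (2019) and Chen and Chen (2026), who obtain additive connectivity bounds. The closest result to Theorem 2 is the constant-arboricity spectral sparsifier of Chu et al. (2018), which selects and reweights single edges. Here a guess selects a whole distribution over edges, its weight is dictated by the data, and only two selections per input are allowed. Like Chu et al., we use the method of Marcus et al. (2015).

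## 2 Counterfactual Invariance

**Structural causal model.** We consider structural causal models (SCMs)
$$X=f(U,Z),\qquad Y=f_Y(U).$$
The *context* $Z$ takes finitely many values, with probabilities $\nu(z)>0$. The *individual* $U$ collects the content and all noise variables, and is independent of $Z$. Neither is observed. The variables $U$ and $X$ take values in standard Borel spaces, and there are finitely many labels. We write $p(z\mid x)=P(Z=z\mid X=x)$. Logarithms are natural unless indicated.

As in the review task of Mouli et al. (2022), we assume that the input determines the label almost surely. Otherwise, our results on classifiers apply to a machine that is shown the label together with the input.

**Approximate invariance.** The counterfactuals of an individual $u$ are the inputs $f(u,z)$. A representation $\Gamma$ is counterfactual-invariant if, almost surely, $\Gamma(f(U,z))$ does not depend on $z$. We use one quantitative version for classifiers and one for representations.

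**Definition 1 (OOD error and invariance violation).** Let $h$ be a classifier, $\Gamma$ a representation with values in $\mathbb R^d$, and $Z'$ an independent copy of $Z$. Set
$$\operatorname{err}(h)=P\big(h(f(U,z))\ne Y\text{ for some }z\big),\qquad D(\Gamma)=\mathbb E\|\Gamma(X)-\Gamma(f(U,Z'))\|^2 .$$

The first quantity bounds the test error under every reassignment of contexts to individuals, including an adversarial one. The second vanishes exactly when $\Gamma$ is counterfactual-invariant.

## 3 Example: Guessing the Mood of a Reviewer

Suppose there are $K$ moods and $K$ tones, with $K$ large. Half of the reviewers are *plain*: in mood $z$ they write in tone $z$. The other half are *erratic*: each has a personal table assigning an independent uniform tone to each mood. In one further context $\star$, every reviewer writes a text that nobody else writes. All $K+1$ contexts are equally likely in training, and $Z=\star$ at test time.

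The augmented data contain a reviewer's $\star$-text only when the machine attributes an input to that reviewer. A classifier can therefore fit these data well and still fail on reviewers who are rarely inferred. Three natural rules have this defect, as verified in Appendix A.3.

| Moods guessed for each tone | Reviewers neglected | Augmented error | Test error |
|---|---|---|---|
| The MAP mood | erratic | $\le 3/K$ | $1/2$ |
| The same $k$ moods for all tones | plain | $\le(2k+1)/K$ | $1/2$ |
| $k$ stored posterior samples | some erratic | $\le3/K$ | $\ge2^{-k-1}$ on average |

For each rule, the augmented error tends to zero with $K$ while the test error does not. However, the last two rules neglect different reviewers. We will see that combining them works in every SCM.

## 4 CDA by a $k$-guess machine

**Definition 2 ($k$-guess machine).** A $k$-guess machine measurably assigns to each input $x$ a distribution $q(\cdot\mid x)$ on at most $k$ contexts, each satisfying $p(z\mid x)>0$.

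**Definition 3 (Guess-CDA).** Given $(X,Y)$, draw $\hat Z\sim q(\cdot\mid X)$ and then $\hat U\sim P(U\mid X,Z=\hat Z)$. Output $(f(\hat U,z),Y)$ for every $z$. The augmented error and augmented violation are
$$\operatorname{err}_q(h)=P\big(h(f(\hat U,z))\ne Y\text{ for some }z\big),\qquad D_q(\Gamma)=\mathbb E\|\Gamma(X)-\Gamma(f(\hat U,Z'))\|^2 .$$

The machine of Mouli et al. (2022) is the case $k=1$ with the MAP guess. Fresh posterior sampling is the case $q=p$. It gives $\operatorname{err}_q=\operatorname{err}$, but uses every possible context of every input.

**Definition 4 (Price of guessing).** The best OOD guarantee achievable in every SCM with $k$ guesses is
$$F_k(\eta)=\sup_{\text{SCM}}\ \inf_{k\text{-guess }q}\ \sup\{\operatorname{err}(h):\operatorname{err}_q(h)\le\eta\}.$$

The machine may depend on the SCM and on $\eta$, but it must protect all classifiers at once.

**Theorem 1 (The price of $k$ guesses).** *For $0<\eta\le1/e$, let*
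$$\Phi_1(\eta)=\eta^{1/3},\qquad \Phi_2(\eta)=\sqrt{\frac{\eta}{\log(1/\eta)}},\qquad \Phi_k(\eta)=\eta^{1-1/k}\quad(k\ge3).$$
*Then*
$$\tfrac1{16}\,\Phi_k(\eta)\le F_k(\eta)\le C_k\,\Phi_k(\eta),$$
*where $C_1=10$, $C_2=135$ and $C_k=k+2$ for $k\ge3$. Moreover, $F_k(\eta)\le8\eta$ whenever $k\ge2\lceil\log(1/\eta)\rceil$.*

*The lower bounds already hold for finite SCMs with uniform contexts and a single fixed test context.*

We prove the theorem in Appendix A.1 by studying how much weight the machine gives each individual. **(a)** For the machine of Section 5, we bound the mass of individuals who receive little weight. **(b)** We then add intermediate types of reviewers to the example of Section 3, and show that every machine neglects part of some type.

The lower bounds use a large shift of the context. For average invariance, two guesses lose only a constant factor.

**Theorem 2 (Two guesses control average invariance).** *Every SCM with finitely many inputs has a two-guess machine $q$ such that*
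$$D(\Gamma)\le100\,D_q(\Gamma)$$
*for every representation $\Gamma$ of every dimension. For one-guess machines, no universal constant can replace $100$.*

The proof is in Appendix A.2. **(a)** We use a random spanning tree to divide each counterfactual pair between its two inputs, and select the guesses by interlacing polynomials. **(b)** We then give SCMs with $K$ contexts in which every one-guess machine loses a factor $K/180$.

## 5 Solution

A context shared by all inputs is a correct guess for every individual: the context $A$ is correct for $u$ at the input $f(u,A)$. Guessing $A$ whenever it is possible therefore already enforces exact counterfactual invariance. It may, however, give some individuals very little weight. When most choices of $A$ do so, the individual's inputs tend to reveal their contexts, and posterior samples are often correct for that individual.

**Definition 5 (Anchored machine).** Fix $j\ge0$, $m\ge1$ and $a\in(0,1]$, and let $k=j+m$.

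1. Draw *anchors* $A_1,\dots,A_k$ independently from $\nu$, and give this list to every input.
2. Independently for each input $x$ and each of the last $m$ entries, overwrite the entry with probability $a$ by a sample from $p(\cdot\mid x)$.
3. Replace any entry with $p(z\mid x)=0$ by a MAP context. Give each entry weight $1/k$, and keep the lists fixed from then on.

The following parameters attain the upper bounds of Theorem 1. For countable inputs they do so in expectation over the draw, so no search over machines is needed.

| Guesses | $j$ | $m$ | $a$ |
|---|---|---|---|
| $1$ | $0$ | $1$ | $\eta^{1/3}$ |
| $2$ | $1$ | $1$ | drawn once, log-uniformly from $[(\eta\log(1/\eta))^{1/8},1]$ |
| $k\ge3$ | $k-1$ | $1$ | $1$ |
| $k=2\lceil\log(1/\eta)\rceil$ | $k/2$ | $k/2$ | $1$ |

The upper bounds also cover spurious correlations in which $Z$ is independent of $U$ only given $Y$. One draws separate anchors from $P(Z\mid Y=y)$ for each label and applies the proof conditionally on $Y$. The test context need not occur with that label in training.

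## 6 Conclusions

Guessing the context is compatible with OOD robustness, provided the guesses are coordinated across inputs. Every fixed number of guesses still costs a power of the augmented error, and we determined that power. For average invariance on finite input spaces, two guesses suffice up to a constant.

Like the analysis of Mouli et al. (2022), these are population results for unrestricted models and machines that know the SCM. Theorem 2 is an existence result, and Theorem 1 does not determine the optimal dependence of $C_k$ on $k$.

## A Appendix

### A.1 Proof of Theorem 1

Let $L=\log(1/\eta)\ge1$. For an individual $u$, write $x_z=f(u,z)$. Almost surely $p(z\mid x_z)>0$ for all $z$, so we may define
$$s_z=\frac{\nu(z)}{p(z\mid x_z)},\qquad b(u)=\sum_z s_z\,q(z\mid x_z).$$
For every measurable set $B$ of individuals,
$$P(\hat U\in B)=\mathbb E\Big[\mathbf 1_B(U)\frac{q(Z\mid X)}{p(Z\mid X)}\Big]=\mathbb E[\mathbf 1_B(U)\,b(U)].\tag{1}$$
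The first equality follows by conditioning on $(X,Z)$, and the second by independence of $U$ and $Z$.

Since the input determines the label, $f_Y(\hat U)=Y$ almost surely. Apply (1) to the set of individuals with a misclassified counterfactual. For every $h$ and $\varepsilon>0$, this gives
$$\operatorname{err}(h)\le P(b(U)<\varepsilon)+\operatorname{err}_q(h)/\varepsilon.\tag{2}$$

**(a) Upper bounds.** First suppose that the inputs are countable. Fix $u$, and take probabilities over the draw of the anchored machine. For $\lambda>0$, put
$$\pi=\sum_z\nu(z)e^{-\lambda s_z}.$$
Let $S_i$ be the sum of $s_z$ over those $z$ for which the $i$-th entry at $x_z$ equals $z$ after step 2. Step 3 removes no such entry, so $kb(u)\ge\sum_iS_i$. The $S_i$ are independent. For $i\le j$ we have $S_i=s_{A_i}$, and hence $\mathbb Ee^{-\lambda S_i}=\pi$.

Now fix $i>j$. For each distinct input $x$ among the $x_z$, let $W_x=s_z$ if entry $i$ at $x$ is overwritten by a sample $z$ with $x_z=x$. Let $W_x=0$ otherwise, and put $W=\sum_xW_x$. The $W_x$ are independent of each other and of $A_i$, and
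$$\gamma_x:=1-\mathbb Ee^{-\lambda W_x}=a\sum_{z:\,x_z=x}p(z\mid x)(1-e^{-\lambda s_z})\in[0,1].$$
Since $1-e^{-t}\ge te^{-t}$ and $p(z\mid x_z)s_z=\nu(z)$, we have $\sum_x\gamma_x\ge a\lambda\pi$. Therefore
$$\mathbb Ee^{-\lambda W}\le e^{-a\lambda\pi},\qquad \mathbb Ee^{-\lambda(W-W_x)}\le e^{1-a\lambda\pi}\quad\text{for each }x.$$
Given $A_i=z$, we have $S_i=W+s_z$ if the entry at $x_z$ is not overwritten, and $S_i=W$ if it is. Thus
$$e^{-\lambda S_i}\le e^{-\lambda s_z}e^{-\lambda W}+\mathbf 1\{\text{entry $i$ at }x_z\text{ is overwritten}\}\,e^{-\lambda(W-W_{x_z})}.$$
The indicator has mean $a$ and is independent of $W-W_{x_z}$. Averaging over $z$, we obtain
$$\mathbb Ee^{-\lambda S_i}\le(\pi+ea)e^{-a\lambda\pi},\qquad\text{and}\qquad\mathbb Ee^{-\lambda S_i}\le e^{-\lambda\pi}\ \text{ if }a=1.\tag{3}$$

For uncountable inputs, choose a finite measurable partition of the input space that separates the distinct inputs $f(U,z)$ with probability at least $1-\eta$. It exists because a standard Borel space has a refining sequence of finite partitions that separates points. In step 2, give each cell its own independent uniform random variables, and sample by inverse distribution functions. The machine is then measurable, and the argument above applies to every $u$ whose inputs are separated.

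Suppose now that $\Pr(b(u)<\varepsilon)\le\beta$ for all such $u$. By Fubini's theorem, some realization of the machine has $P(b(U)<\varepsilon)\le\beta+\eta$. Then (2) gives
$$F_k(\eta)\le\beta+\eta+\eta/\varepsilon.\tag{4}$$
In each case below, $\beta$ comes from (3) and Markov's inequality,
$$\Pr(b(u)<\varepsilon)\le e^{\lambda k\varepsilon}\prod_i\mathbb Ee^{-\lambda S_i}.$$
We also use $\pi^je^{-t\pi}\le(j/(et))^j$ for $j\ge1$ and $t>0$.

*One guess.* Take $a=\eta^{1/3}$, $\lambda=\eta^{-2/3}$ and $\varepsilon=1/\lambda$. Then
$$\Pr(b(u)<\varepsilon)\le e(\pi+ea)e^{-a\lambda\pi}\le\frac1{a\lambda}+e^2a.$$
By (4), $F_1(\eta)\le(2+e^2)\eta^{1/3}+\eta\le10\eta^{1/3}$.

*Two guesses.* Take $j=m=1$, $\lambda=(\eta L)^{-1/2}$ and $\varepsilon=1/(2\lambda)$. Then $\log\lambda=(L-\log L)/2\ge L/4$. Draw $a$ with density $4/(a\log\lambda)$ on $[\lambda^{-1/4},1]$. On this interval $\pi^2e^{-a\lambda\pi}\le\lambda^{-3/2}$, so
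$$\begin{aligned}\Pr(b(u)<\varepsilon)&\le e\,\mathbb E_a\big[\pi(\pi+ea)e^{-a\lambda\pi}\big]\\&\le e\lambda^{-3/2}+\frac{4e^2}{\log\lambda}\int_0^\infty\pi e^{-a\lambda\pi}\,da\le\frac{33}{\lambda\log\lambda}\le132\,\Phi_2(\eta).\end{aligned}$$
Here we used $\log\lambda\le\sqrt\lambda$. Also $\eta/\varepsilon=2\Phi_2(\eta)$ and $\eta\le\Phi_2(\eta)$, so (4) gives the constant $135$.

*More guesses.* Take $a=1$, $j\ge1$ and $\lambda=j/(k\varepsilon)$. Then
$$\Pr(b(u)<\varepsilon)\le e^j\pi^je^{-m\lambda\pi}\le(k\varepsilon/m)^j.$$
With $m=1$ and $\varepsilon=\eta^{1/k}/k$, (4) gives $F_k(\eta)\le(k+2)\eta^{1-1/k}$. With $j=m=\lceil L\rceil$ and $\varepsilon=1/(2e)$, it gives $F_k(\eta)\le(2+2e)\eta\le8\eta$. This extends to larger $k$ because $F_k$ is nonincreasing in $k$.

**(b) Lower bounds.** Let $w$ be a finitely supported distribution on $[0,1]$ with $w(1)\ge1/2$, and let $K,N$ be positive integers. The context is uniform on $[K]\cup\{\star\}$. An individual is a tuple $U=(\tau,\xi_1,\dots,\xi_K,V)$, drawn as follows.

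- The *type* $\tau$ has law $w$.
- Given $\tau$, the $\xi_z$ are independent. With probability $\tau$ we set $\xi_z=z$, and otherwise we draw $\xi_z$ uniformly from $[K]$.
- The variable $V$ is independent and uniform on $[N]$.

Set $f(U,z)=\xi_z$ for $z\in[K]$, and $f(U,\star)=U$, regarded as a symbol outside $[K]$. The label is $0$. (Two disjoint copies with different labels give the same bounds with a nonconstant label.) For $x,z\in[K]$,
$$p(z\mid x)=\mathbf 1\{z=x\}\,\mathbb E\tau+(1-\mathbb E\tau)/K,\qquad\text{so}\qquad p(x\mid x)\ge\tfrac12 .$$

Fix any $k$-guess machine. At a $\star$-input it must guess $\star$. For $x\in[K]$, let $G_x\subseteq[K]$ be its set of guesses, and define
$$H=\{x:x\in G_x\},\qquad a=\frac{|H|}K,\qquad t_z=\frac{|\{x\ne z:z\in G_x\}|}{K}.$$
Then $0\le t_z<1$ and $\sum_zt_z\le k-a$.

Let $E$ be the set of individuals for which no $z$ satisfies both $\xi_z\ne z$ and $z\in G_{\xi_z}$. With the convention $0^0=1$,
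$$P(E\mid\tau)=\prod_z\big(1-(1-\tau)t_z\big)\ge\tau^{k-1}\big(1-(1-\tau)(1-a)\big)\ge\tau^{k-1}\max(\tau,a).\tag{5}$$
To see the first inequality, move two values $t_z$ apart within $[0,1]$ while keeping their sum fixed. This cannot increase the product. Repeating leaves at most one value strictly between $0$ and $1$. The decreasing rearrangement of the values is then dominated by $k-1$ ones followed by $1-a$ and zeros.

On $E$ we have
$$b(U)\le\frac{1+2\,|\{z\in H:\xi_z=z\}|}{K}.\tag{6}$$
The event $E$ restricts each $\xi_z$ separately. So whenever $t_z\le1/2$,
$$P(\xi_z=z\mid E,\tau)=\frac{\tau+(1-\tau)/K}{1-(1-\tau)t_z}\le2(\tau+1/K).$$
At most $2k$ contexts have $t_z>1/2$. Hence
$$\mathbb E[b(U)\mid E,\tau]\le4a\tau+(4k+5)/K.\tag{7}$$

Suppose $w$ and numbers $\theta,\rho>0$ have the following property:
$$\text{for every }a\in[0,1]\text{, some type }\tau\text{ has }\ a\tau\le\theta\ \text{ and }\ w(\tau)\,\tau^{k-1}\max(\tau,a)\ge\rho.\tag{8}$$
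Choose $K\ge(4k+5)/\theta$ and $N\ge2/\rho$. Given a machine, take the type supplied by (8). By (5) and (7), the individuals of this type in $E$ have mass at least $\rho$, and $b$ averages at most $5\theta$ over them.

Neither $E$ nor $b$ depends on $V$. Restricting the range of $V$ therefore gives a set $B$ with mass in $[\rho/2,\rho]$ and the same average of $b$. Let $h$ err exactly on the $\star$-inputs of $B$. Its error in context $\star$ is at least $\rho/2$, while $\operatorname{err}_q(h)\le5\theta\rho$ by (1). Thus
$$F_k(\eta)\ge\rho/2\quad\text{whenever (8) holds and }5\theta\rho\le\eta.\tag{9}$$

*One guess.* Let $\delta=(4\eta/5)^{1/3}$, and put $w(1)=1/2$ and $w(0)=w(\delta)=1/4$. Use $\tau=0$ if $a\ge\delta$, and $\tau=\delta$ otherwise. Then (8) holds with $\theta=\delta^2$ and $\rho=\delta/4$. By (9), $F_1(\eta)\ge\delta/8\ge\eta^{1/3}/16$.

*At least two guesses.* For $\theta\in(0,1)$, use the types $\tau_i=2^i\theta$ for all integers $i\ge0$ with $2^i\theta<1$. Give them weights $w_i$ of total at most $1/2$, and put the remaining weight on type $1$. If $a\le\theta$, type $1$ satisfies the requirement in (8) for any $\rho\le1/2$. Otherwise choose $i$ with $2^{-i-1}<a\le2^{-i}$. Then $\tau_i<1$, $a\tau_i\le\theta$, and
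$$w_i\,\tau_i^{k-1}a\ge w_i\,\theta^{k-1}\,2^{i(k-2)-1}.$$

For $k\ge3$, take $w_i=2^{-i-2}$, $\theta=\eta^{1/k}$ and $\rho=\theta^{k-1}/8$. Then (9) gives $F_k(\eta)\ge\eta^{1-1/k}/16$.

For $k=2$, let $J=\lceil L\rceil\le2L$ and $\theta=\sqrt{4\eta J/5}<1$. There are at most $J$ types $\tau_i$, because
$$\log_2(1/\theta)\le\frac{L+\log(5/4)}{2\log2}\le J.$$
Take $w_i=1/(2J)$ and $\rho=\theta/(4J)$. Then $5\theta\rho=\eta$, and (9) gives
$$F_2(\eta)\ge\frac{\theta}{8J}\ge\frac18\sqrt{\frac{2\eta}{5L}}\ge\frac{\Phi_2(\eta)}{16}.\qquad\square$$

### A.2 Proof of Theorem 2

We first prove two lemmas. Let $T=(1+\partial/2)^2=1+\partial+\partial^2/4$ and $\delta=0.12$.

**Lemma 1.** *Let $g(t)=\prod_l(1+u_lt)$, with $u_l\ge0$ and $\sum_lu_l\le10$. Then $(Tg)(-\delta)>0$ and $(T[tg])(-\delta)\ge0$.*

*Proof.* Both quantities are symmetric in the $u_l$ and affine in each of them. Minimize either one subject to $\sum_lu_l=\sigma\le10$, choosing a minimizer with as many zeros as possible. When two positive coordinates vary with fixed sum, the quantity is affine in their product. The slope must be negative, since otherwise we could create another zero. Hence these coordinates are equal, and it suffices to treat $g=(1+\sigma t/n)^n$.

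We have $T[tg]=t\,Tg+g+g'/2$. At $t=-\delta$ this equals $0.88g+0.38g'-0.03g''$. For $n=1$, the two quantities are $1+0.88\sigma$ and $0.88+0.2744\sigma$.

For $n\ge2$, let $\omega=1-\delta\sigma/n\ge1-1.2/n>0$. At $-\delta$,
$$g=\omega^n,\qquad g'=\sigma\omega^{n-1},\qquad g''=\sigma^2(1-1/n)\omega^{n-2}.$$
So $Tg>0$. The second claim follows from $0.38\omega-0.03\sigma(1-1/n)\ge0.08-0.156/n>0$. $\square$

**Lemma 2.** *Let $M_1,\dots,M_n$ be finitely supported random positive semidefinite $r\times r$ matrices with $\sum_i\mathbb EM_i=I$ and $\mathbb E\operatorname{tr}M_i\le1$. There are values $M_i',M_i''$ in the support of $M_i$ such that $\frac12\sum_i(M_i'+M_i'')\succeq I/50$.*

*Proof.* For positive semidefinite $B_1,\dots,B_m$, the mixed characteristic polynomial is
$$\chi[B](t)=\prod_i(1-\partial_{y_i})\det\Big(tI+\sum_iy_iB_i\Big)\Big|_{y=0}.$$
It is monic of degree $r$ and affine in each $B_i$. A real polynomial is *real stable* if it has no zero with all variables in the open upper half-plane. We use three facts from Marcus et al. (2015).

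1. The polynomial $\chi[B]$ is real-rooted. If every $B_i$ has rank at most one, it is the characteristic polynomial of $\sum_iB_i$ (Theorem 4.1 and Corollary 4.4).
2. Suppose all convex combinations of finitely many monic polynomials of equal degree are real-rooted. Given a combination, one of the polynomials has smallest root at least that of the combination (Lemmas 3.2 and 3.5, after $t\mapsto-t$).
3. If $\sum_iB_i=I$, then $\det(\sum_iy_iB_i)$ is real stable. Real stability is preserved by $1+c\,\partial_{y_i}$ for real $c$, and by fixing variables at real values unless the result is zero (Propositions 3.6 and 3.9, and Corollary 3.8 after rescaling).

Write $\lambda_*[B]$ for the smallest root of $\chi[B]$. Applying facts 1 and 2 to one matrix at a time shows that independent, finitely supported random $B_i\succeq0$ have an outcome with
$$\lambda_*[B]\ge\lambda_*[\mathbb EB].\tag{10}$$

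Next, for deterministic $B_i\succeq0$,
$$\lambda_{\min}\Big(\sum_iB_i\Big)\ge\lambda_*[B].\tag{11}$$
This is the smallest-root form of a comparison due to Cohen (2016) and Brändén (2018). To prove it, let $v$ be a unit eigenvector for the smallest eigenvalue. For each $i$, choose an orthonormal basis $(e_l)$ with $B_i^{1/2}v$ a multiple of $e_1$, and put $w_i=B_i^{1/2}\sum_l\pm e_l$ with independent uniform signs. Then $\mathbb Ew_iw_i^\top=B_i$, and $\langle w_i,v\rangle^2=v^\top B_iv$ for every outcome. By (10) and fact 1, some outcome satisfies
$$\lambda_*[B]\le\lambda_{\min}\Big(\sum_iw_iw_i^\top\Big)\le\sum_i\langle w_i,v\rangle^2=\lambda_{\min}\Big(\sum_iB_i\Big).$$

Now put $P_0(y)=\det(\sum_iy_i\,\mathbb EM_i)$ and $P_i=T_iP_{i-1}$, where $T_i$ is $T$ acting on $y_i$. These polynomials are real stable. The mixed characteristic polynomial of two copies of each $\mathbb EM_i/2$ is $(-1)^rP_n(-t,\dots,-t)$. By (10) and (11), applied to two independent copies of each $M_i/2$, it suffices to show that this polynomial has no root $t\le0.02$.

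We use a barrier argument in the style of Batson et al. (2012) and Marcus et al. (2015), treating both copies in one step. Call $y$ *good* for $P$ if $P>0$ and $0\le\partial_jP\le10P$ for all $j$, at every point $y'\ge y$. The point $(0.1,\dots,0.1)$ is good for $P_0$, because at every $y'$ above it
$$\frac{\partial_jP_0}{P_0}=\operatorname{tr}\Big[\Big(\sum_iy'_i\,\mathbb EM_i\Big)^{-1}\mathbb EM_j\Big]\in[0,10].$$

We claim that if $y$ is good for a real stable $P$, then $y-\delta e_i$ is good for $T_iP$, where $e_i$ is the $i$-th coordinate vector. Fix $y'\ge y$ and $j$, and put
$$\varphi(t)=P(y'+te_i),\qquad\psi(t)=(\partial_jP)(y'+te_i).$$
By fact 3 and goodness, $\varphi(t)=\varphi(0)\prod_l(1+t/d_l)$ with $d_l>0$ and $\sum_l1/d_l\le10$.

Factoring $P$ in its $j$-th variable shows that $\operatorname{Im}(\partial_jP/P)\le0$ when all variables lie in the upper half-plane. By continuity, $\operatorname{Im}(\psi/\varphi)\le0$ for $\operatorname{Im}t>0$. A real rational function with this property has simple poles with positive residues, and its polynomial part is affine with nonpositive slope. This follows by examining its argument near each pole and near infinity. Since $\psi/\varphi\ge0$ on $[0,\infty)$, the polynomial part is a nonnegative constant. Therefore
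$$\psi=\alpha_0\varphi+\sum_l\alpha_lg_l,\qquad g_l=\frac{\varphi}{t+d_l},\qquad\alpha_0,\alpha_l\ge0 .$$
Lemma 1 applies, up to positive factors, to $\varphi$ and to each $g_l$. As $\varphi=d_lg_l+tg_l$, it gives $T\varphi>0$ and $0<Tg_l\le T\varphi/d_l$ at $-\delta$. Hence, at $-\delta$,
$$0\le T\psi\le\Big(\alpha_0+\sum_l\frac{\alpha_l}{d_l}\Big)T\varphi=\frac{\psi(0)}{\varphi(0)}\,T\varphi\le10\,T\varphi .$$
This proves the claim. Applying it for $i=1,\dots,n$ shows that $(-0.02,\dots,-0.02)$ is good for $P_n$. So $P_n(-t,\dots,-t)>0$ for $t\le0.02$. $\square$

**(a) Two guesses suffice.** Summing over coordinates reduces the theorem to real-valued $\Gamma$. On the support of $X$, define
$$c(x,x')=P(X=x,\ f(U,Z')=x'),\qquad\kappa_{x,z}(x')=P(f(U,Z')=x'\mid X=x,Z=z).$$
The weights $c$ are symmetric, since $Z$ and $Z'$ are exchangeable given $U$. Join distinct inputs when $c(x,x')>0$. We may assume there is an edge, since otherwise $D=0$.

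Adding a constant to $\Gamma$ on a connected component changes neither $D$ nor $D_q$. So we fix a root in each component and assume that $\Gamma$ vanishes there. Let $e_x$ be the coordinate vectors indexed by non-root inputs, with $e_x=0$ at roots, and put
$$\Lambda=\sum_{\{x,x'\}}c(x,x')(e_x-e_{x'})(e_x-e_{x'})^\top,\qquad v_{xx'}=\Lambda^{-1/2}(e_x-e_{x'}).$$
The matrix $\Lambda$ is positive definite, and $D(\Gamma)=2\,\Gamma^\top\Lambda\Gamma$.

In each component, draw a spanning tree with probability proportional to the product of its edge weights, and orient it towards the root. By Kirchhoff's formula (Lyons and Peres, 2016, Chapter 4), an edge $\{x,x'\}$ is present with probability $c(x,x')\|v_{xx'}\|^2$. Let $o(x,x')$ be the probability that it points from $x$ to $x'$, given that it is present. Then $o(x,x')+o(x',x)=1$.

Define
$$M_{x,z}=P(X=x)\sum_{x'\text{ adjacent to }x}\kappa_{x,z}(x')\,o(x,x')\,v_{xx'}v_{xx'}^\top,$$
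and let $M_x=M_{x,z}$ with $z\sim p(\cdot\mid x)$. Then
$$\mathbb EM_x=\sum_{x'}c(x,x')\,o(x,x')\,v_{xx'}v_{xx'}^\top .$$
These matrices sum to $I$. The trace of $\mathbb EM_x$ is the expected out-degree of $x$ in the tree, which is at most one.

Lemma 2 now selects two contexts $z_x',z_x''$ for each $x$. Let $q$ give each of them weight $1/2$. Since $o\le1$,
$$D_q(\Gamma)\ge\Gamma^\top\Lambda^{1/2}\Big(\sum_x\frac{M_{x,z_x'}+M_{x,z_x''}}2\Big)\Lambda^{1/2}\Gamma\ge\frac{\Gamma^\top\Lambda\Gamma}{50}=\frac{D(\Gamma)}{100}.$$

**(b) One guess does not suffice.** Let $\ell\ge2$ and $K=3\ell$. Join two vertices by three internally disjoint paths with $\ell$ edges each, all indexed from the same end. The resulting graph has $K$ edges and $K-1$ vertices. Let $U$ be a uniform edge and $Z$ be uniform on $[K]$.

The $i$-th edge $u=\{v_{i-1},v_i\}$ of a path produces the input $v_{i-1}$ under $\ell+i-1$ contexts, the input $v_i$ under $2\ell-i$ contexts, and a private input $x_u$ under the remaining context. Every vertex is then produced by exactly $K$ pairs $(u,z)$. By König's theorem, a bipartite multigraph of maximum degree $K$ has a proper $K$-edge-coloring. Applied to individuals and inputs, it lets us assign the contexts so that $(X,Z)$ determines $U$.

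A one-guess machine thus infers one edge from each vertex. Some edge $u^*=\{v_{i-1},v_i\}$ is inferred from no vertex, so
$$P(\hat U=u^*)=P(X=x_{u^*})=1/K^2.$$
Along the path containing $u^*$, put $\Gamma(v_s)=s/\ell$ for $s<i$ and $\Gamma(v_s)=s/\ell-1$ for $s\ge i$. Put $\Gamma=0$ at all other vertices, and give each $x_u$ the value of an endpoint of $u$.

Then $\Gamma$ varies by $1-1/\ell\ge1/2$ on the inputs of $u^*$, and by at most $1/\ell$ on those of any other edge. Each endpoint of $u^*$ has probability at least $1/3$ given $U=u^*$. Hence
$$D(\Gamma)\ge\frac1K\cdot\frac29\cdot\frac14=\frac1{18K},\qquad D_q(\Gamma)\le\frac1{\ell^2}+\frac1{K^2}=\frac{10}{K^2}.$$
So $D(\Gamma)\ge(K/180)\,D_q(\Gamma)$ with $D(\Gamma)>0$, and $K$ can be arbitrarily large. $\square$

### A.3 Verification of the example

The example of Section 3 is the SCM of Appendix A.1(b) with $w(0)=w(1)=1/2$. In each case, let $h$ err on the $\star$-inputs of the neglected reviewers, and apply (1).

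*MAP guess.* Here $G_x=\{x\}$, so every erratic reviewer lies in $E$. The right side of (6) has mean $3/K$ over these reviewers.

*The same $k$ moods.* Here $|H|=k$. Every plain reviewer lies in $E$ and has $b\le(2k+1)/K$ by (6).

*Stored samples.* Fix an erratic reviewer, and let $n_x=|\{z\ne x:\xi_z=x\}|$, so that $\sum_xn_x\le K$. Since $p(z\mid x)=1/(2K)$ for $z\ne x$, this reviewer lies in $E$ with probability
$$\prod_x\Big(1-\frac{n_x}{2K}\Big)^k\ge2^{-k}$$
over the samples. The erratic reviewers in $E$ therefore have expected mass at least $2^{-k-1}$. For every outcome of the samples, (6) bounds their augmented mass by $3/K$. $\square$
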